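\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bbm}
\allowdisplaybreaks
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\ust}{^{\star}}
\newcommand{\bA}{\bar{A}}
\newcommand{\ba}{\bar{a}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf What the Scheduling Bit Is Worth: Critical Gains of Scalar Uplink-Downlink Control Systems with an Energy Harvesting Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a scalar plant with gain $a$ and Gaussian noise, controlled by a half-duplex controller over an uplink and a downlink that drop packets independently with probabilities $p$ and $q$. The sensor has a battery of size $B$, bounded i.i.d.\ harvests $\ell$, and perfect acknowledgments. It activates the downlink through a one-bit command that is lossless and costs no energy. Dutta and Singh, who introduced this architecture, fix a controller that infers nothing from the command. We ask how large $|a|$ can be for mean-square stabilization when the controller may decode it. The command is not a separate channel, since one of its two values blocks the uplink. We show that the critical gain is $\min\{q^{-1/2},A_B\}$, where $A_B$ is the limit of finite convex programs with explicit two-sided error bounds. For the fixed controller, $A_B$ is replaced by a number $R_B$, and $1+R_B\le A_B\le 2R_B$. As $B\to\infty$, $R_B$ tends to $\min\{p^{-1/2},(\bE p^{\ell})^{-1/2}\}$ and $A_B$ tends to $\min\{1+p^{-1/2},2(\bE p^{\ell})^{-1/2}\}$. Thus the bit adds one to the limit set by uplink drops and doubles the limit set by energy. Finally, commands that ignore the battery attain $A_B$ for every harvest distribution if and only if $p^B\ge 1/49$. Stabilizability exactly at the critical gain is not decided.
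\end{abstract}

\begin{keywords}
Wireless networked control system (WNCS), half-duplex controller, energy harvesting, mean-square stabilization, signaling.
\end{keywords}

\section{Introduction}
\subsection{Literature Review}
In a wireless networked control system (WNCS), measurements travel to the controller on an uplink, and controls travel to the actuator on a downlink. A half-duplex controller can use only one of these channels in a time slot, so some device has to choose between them. Dutta and Singh~\cite{dutta} give this task to an energy harvesting sensor, because the sensor sees the plant state. Its choice reaches the controller as a single bit, which they take to be instantaneous, lossless, and free of energy. They fix an estimator that uses only the uplink packets, assume that some policy has a finite cost, and study the structure of an optimal scheduler.

A command that depends on the plant state carries information about that state. We ask what this information is worth, and how the sensor should divide its slots between sending it and using the uplink. The two uses conflict. A command sequence is informative only if it often asks for the downlink. In such slots the uplink is blocked, and energy that arrives at a full battery is lost. The sensor can reduce this loss by matching its commands to its battery level. The controller, however, does not see the battery, so this adds noise to the commands. Three lines of work bear on the question.

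\emph{Stabilization under packet drops}: With acknowledged real-valued packets and drop probabilities $p$ and $q$, a scalar plant with gain $a$ is mean-square stabilizable if and only if $a^2\max\{p,q\}<1$~\cite{schenato}. The work~\cite{huang} shows that the same condition applies to a half-duplex controller that does its own scheduling. The work~\cite{watkins} considers an energy harvesting sensor with one channel and a given feedback gain, and shows that a scalar plant is stabilizable if and only if greedy transmission stabilizes it. In these works the controller does not decode the schedule.

\emph{Stabilization with bits and timing}: When actuation is reliable, one noiseless bit per slot stabilizes every plant with $|a|<2$~\cite{nair,kostina}. The work~\cite{minero} allows an exogenous random rate, and~\cite{khojasteh,phone} quantify the information in transmission times. For noisy channels, moment stabilization is governed by anytime capacity~\cite{sahaimitter}. When the channel has feedback and a few noiseless bits are available, Sahai~\cite{sahai,sahaiboth} uses list decoding to attain the performance given by Gallager's function~\cite{gallager}. Converse bounds involving this function are known for guessing~\cite{arikan}, also with feedback~\cite{bunte}. Our general formula uses these ideas. In contrast to~\cite{sahaiboth}, the value of our noiseless bit decides whether the other channel can be used, and changes how much energy it will have later.

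\emph{Coding with a hidden battery}: An encoder that observes a channel state causally codes over Shannon strategies~\cite{shannon}. For energy harvesting transmitters, saving energy before spending it achieves the Gaussian channel capacity when the battery is infinite~\cite{ozel}. For a unit battery that the receiver cannot see,~\cite{tutuncuoglu} expresses the capacity of a binary channel through the gaps between transmissions, and bounds it. There, the battery restricts which symbols can be sent. Here every command sequence can be sent, and we ask whether consulting the battery helps at all.

To our knowledge, the stabilizability of this architecture has not been determined for a controller that decodes the command.

\subsection{Contributions}
We keep the scalar plant, the battery dynamics, the acknowledgments, and the free command of~\cite{dutta}. We allow slots with no harvest and unequal drop probabilities, and we let the controller be designed along with the scheduler. Harvests $\ell$ are i.i.d.\ and bounded. The critical gain is the value of $|a|$ that separates stabilizable plants from the others. Our contributions are as follows.

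1) For each battery size $B$, we show that the critical gain is $\min\{q^{-1/2},A_B\}$, where a finite convex program over $n$ slots gives $A_B$ to within a factor $p^{-B/2n}$. For the controller of~\cite{dutta} it is $\min\{q^{-1/2},R_B\}$, where $R_B^{-2}$ is a spectral radius (Theorem~\ref{thm:crit}). Apart from the boundary case, this also decides when the discounted cost of~\cite{dutta} can be made finite.

2) The command alone suggests the limit $2$, and the uplink alone gives $R_B$. We show that together they give at least $1+R_B$, which exceeds both, and at most $2R_B$. We also show that $A_B\to\min\{1+p^{-1/2},2(\bE p^{\ell})^{-1/2}\}$ as $B\to\infty$ (Theorem~\ref{thm:value}).

3) We show that if $p^B\ge1/49$, then commands that ignore the battery attain $A_B$, whatever the harvest distribution. For every $B$ the constant is sharp: if $p^B<1/49$, they fall strictly short for some harvest distribution (Theorem~\ref{thm:49}).

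4) For a unit battery with $p\ge1/49$, we obtain $A_1$ as the root of an explicit equation. For $q=p$, as in~\cite{dutta}, we show that decoding the command raises the critical gain if and only if a slot can pass with no harvest (Corollaries~\ref{cor:unit} and~\ref{cor:equal}).

\textit{Notation}: $\ind(\cdot)$ is the indicator function. For binary words $c,c'$, we write $cc'$ for their concatenation and $z(c)$ for the number of zeros in $c$. The words $0^n$ and $1^n$ consist of $n$ equal letters. $C,C_1,C_2,\ldots$ denote finite constants.

\section{Problem Formulation}
\subsection{System Model}
The plant state evolves as
\begin{align}
x(t+1)=ax(t)+v(t)+w(t),\quad t=0,1,\ldots,\label{plant}
\end{align}
where $x(0)\sim\cN(0,1)$, the noise $w(t)\sim\cN(0,\sigma^2)$ is i.i.d., and $v(t)$ is the applied control. In slot $t$ the sensor chooses $u(t)=0$ (idle), $u(t)=1$ (uplink), or $u(t)=2$ (downlink).

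\textit{Battery}: An uplink attempt needs one unit of energy, so it requires $b(t)\ge1$. The level $b(t)\in\{0,\ldots,B\}$, where $B\ge1$, starts from a fixed value and satisfies
\begin{align}
b(t+1)=\min\{b(t)+\ell(t)-\ind(u(t)=1),B\}.\label{battery}
\end{align}
The harvests $\ell(t)$ are i.i.d.\ on $\{0,\ldots,L\}$, with $p_0:=\bP(\ell(t)=0)<1$. The harvest values listed in~\cite{dutta} are $1,\ldots,L$. This is the case $p_0=0$, in which the battery is never empty after the first slot.

\textit{Channels}: In each slot the uplink is bad with probability $p\in(0,1)$, and the downlink is bad with probability $q\in(0,1)$. The channel states, harvests, noise variables, and $x(0)$ are mutually independent. An attempt on a good uplink delivers $x(t)$, which the controller can use from slot $t+1$. The controller cannot tell a dropped packet from an idle slot.

\textit{Sensor and controller}: The \emph{command} is $c(t):=\ind(u(t)=2)$. In slot $t$ the controller knows $c(0),\ldots,c(t)$, the packets delivered earlier together with their slots, and the outcomes of its earlier transmissions. If $c(t)=1$, it transmits a real number computed from this information. This number becomes $v(t)$ if the downlink is good. In all other cases $v(t)=0$. The sensor knows $x(0),\ldots,x(t)$, the earlier harvests and decisions, and the outcomes of all earlier transmissions.

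A \emph{policy} is a sequence of measurable decision rules for the sensor and the controller. Besides the class of all policies, we consider two subclasses.

\begin{definition}[Standard Policy]
A policy is standard if, when $c(t)=1$, the controller transmits $-a^{t+1-s}x(s)$, where $x(s)$ is the latest delivered sample. If there is no such sample, or if the control computed from it has already been delivered, no control is applied. The scheduler is arbitrary.
\end{definition}

This is the controller of~\cite{dutta}. There, the downlink is not activated without a fresh sample, since this controller would have nothing to send. We do not impose that restriction on other controllers.

\begin{definition}[Battery-blind Policy]
A policy is battery-blind if $c(t)$ is a function of $x(0),\ldots,x(t)$ and of the commands, delivered packets, and downlink outcomes of earlier slots. When $c(t)=0$, the choice between $u(t)=0$ and $u(t)=1$ is unrestricted.
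\end{definition}

\subsection{Cost Function}
A policy is \emph{stabilizing} if $\sup_t\bE x(t)^2<\infty$. We also consider the cost used in~\cite{dutta},
\begin{align}
\bE\sum_{t=0}^{\infty}\beta^t x(t)^2,\qquad\beta\in(0,1).\label{cost}
\end{align}
Both criteria are evaluated on the plant~\eqref{plant} directly.

\begin{definition}[Critical Gain]
A class of policies has critical gain $a\ust$ if it contains a stabilizing policy whenever $|a|<a\ust$, and contains none whenever $|a|>a\ust$.
\end{definition}

\section{Convex Program Formulation}
Section~\ref{sec:prog} defines three constants, one for each class of policies. Section~\ref{sec:code} builds a code from the commands. Section~\ref{sec:crit} then shows that the constants give the critical gains.

\subsection{The Programs}\label{sec:prog}
Fix a command word $c\in\{0,1\}^n$, a harvest sequence $\ell=(\ell(0),\ldots,\ell(n-1))$, and an initial level $b$. The \emph{greedy rule} attempts the uplink whenever $c(t)=0$ and $b(t)\ge1$. Let $N(c,\ell,b)$ be its number of attempts, and define
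\begin{align*}
h_b(c):=\bE\,p^{N(c,\ell,b)},\qquad h(c):=h_0(c).
\end{align*}
Thus $h_b(c)$ is the probability that no packet is delivered. By Lemma~\ref{lem:greedy} in the appendix, a nonempty initial battery adds between $0$ and $B$ attempts. Hence
\begin{align}
0\le N(cc',\ell\ell',0)-N(c,\ell,0)-N(c',\ell',0)&\le B,\label{Nadd}\\
p^Bh(c)h(c')\le h(cc')\le h(c)h(c')&.\label{hmult}
\end{align}

\begin{definition}[Strategy]
A strategy of length $n$ is a map $\pi$ from harvest sequences to words in $\{0,1\}^n$, such that the letter in slot $t$ depends only on $\ell(0),\ldots,\ell(t-1)$. It is constant if it does not depend on $\ell$.
\end{definition}

There are finitely many strategies of length $n$. For a distribution $Q$ on them, let
\begin{align}
W(c\mid\pi)&:=\bE\big[p^{N(c,\ell,0)}\ind(\pi(\ell)=c)\big],\notag\\
\Gamma(Q)&:=\sum_{c}\Big(\sum_{\pi}Q(\pi)W(c\mid\pi)^{1/3}\Big)^3.\label{Gamma}
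\end{align}
Here $W(c\mid\pi)$ is the probability that the controller sees $c$ and receives no packet. The function $\Gamma$ is convex, and $-\ln\Gamma$ is Gallager's function at parameter $2$ for the substochastic kernel $W$. Let $\Gamma_n$ be the minimum of $\Gamma(Q)$. Let $\bar\Gamma_n$ be its minimum over distributions on constant strategies. By Lemma~\ref{lem:holder}a) in the appendix,
\begin{align}
\bar\Gamma_n^{-1/2}=Z_n:=\sum_{c\in\{0,1\}^n}h(c)^{-1/2}.\label{Z}
\end{align}

\begin{proposition}\label{prop:limit}
The limits
\begin{gather*}
A_B:=\lim_n\Gamma_n^{-1/2n},\qquad \bA_B:=\lim_n\bar\Gamma_n^{-1/2n},\\
R_B:=\lim_n h(0^n)^{-1/2n}
\end{gather*}
exist, and $1<R_B\le\bA_B\le A_B$. If $(G_n,A)$ is any of $(\Gamma_n,A_B)$, $(\bar\Gamma_n,\bA_B)$, $(h(0^n),R_B)$, then for all $n$,
\begin{align}
p^BG_n\le A^{-2n}\le G_n.\label{sandwich}
\end{align}
\end{proposition}
\begin{proof}
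We will show that
\begin{align}
p^BG_nG_k\le G_{n+k}\le G_nG_k.\label{Gmult}
\end{align}
Fekete's lemma, applied to $\ln G_n$ and $\ln(p^BG_n)$, then gives the limits and~\eqref{sandwich}. The ordering follows from $\Gamma_n\le\bar\Gamma_n\le h(0^n)$ and $h(00)<1$.

For $h(0^n)$ and $\bar\Gamma_n$,~\eqref{Gmult} follows from~\eqref{hmult} and~\eqref{Z}. For $\Gamma_n$, play independently drawn strategies $\pi,\pi'$ one after the other. By~\eqref{Nadd}, $W(cc'\mid\pi\pi')\le W(c\mid\pi)W(c'\mid\pi')$, which gives the upper bound.

For the lower bound, let $\pi$ have length $n+k$. Write $W(c\mid\pi)$ for the kernel of its first $n$ letters, and $\pi^{\ell}$ for its continuation after the first $n$ harvests $\ell$. By~\eqref{Nadd},
\begin{align*}
W(cc'\mid\pi)\ge p^BW(c\mid\pi)\sum_{\ell}\mu_{c,\pi}(\ell)W(c'\mid\pi^{\ell}).
\end{align*}
Here $\mu_{c,\pi}$ is the distribution proportional to $\bP(\ell)p^{N(c,\ell,0)}$ on those $\ell$ for which $\pi$ begins with $c$; it is arbitrary if $W(c\mid\pi)=0$. Since the cube root is concave,
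\begin{align*}
&\sum_\pi Q(\pi)W(cc'\mid\pi)^{1/3}\\
&\ge p^{B/3}\sum_{\pi,\ell}\big[Q(\pi)W(c\mid\pi)^{1/3}\mu_{c,\pi}(\ell)\big]W(c'\mid\pi^{\ell})^{1/3}.
\end{align*}
The weights in brackets do not depend on $c'$, and they sum to $\chi_c:=\sum_\pi Q(\pi)W(c\mid\pi)^{1/3}$. After normalization they define a distribution on strategies of length $k$. So cubing and summing over $c'$ gives at least $p^B\chi_c^3\Gamma_k$. Since $\sum_c\chi_c^3\ge\Gamma_n$, this proves~\eqref{Gmult}.
\end{proof}

Consider the transition matrix of the battery under the greedy rule with $c\equiv0$, and multiply its rows $b\ge1$ by $p$. The row sums of its $n$-th power are $h_b(0^n)\in[p^Bh(0^n),h(0^n)]$. Hence $R_B^{-2}$ is its spectral radius.

\subsection{Coding with the Commands}\label{sec:code}
The next lemma adapts the list-and-confirm scheme of~\cite{sahai}, with Gallager's bound for lists of size two~\cite[Problem 5.20]{gallager}.

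\begin{lemma}\label{lem:code}
Let $1<\alpha<A_B$. There are $\theta\in(0,1)$ and $C$ such that for every integer $M\ge1$, there is a deterministic protocol with the following properties. Given one of $M$ indices, the sensor runs it for $S$ slots. The controller recognizes its end, and by then it either knows the index or has received a packet during the protocol. The duration $S$ is a function of the index and of the harvests and uplink states during the protocol. For every index and initial battery level,
\begin{align}
\bE\,\alpha^{2S}\le CM^{2\theta}.\label{moment}
\end{align}
If $\alpha<\bA_B$, the commands can be made to depend only on the index, the earlier commands, and the deliveries.
\end{lemma}
\begin{proof}
Choose $n$ and a distribution $Q$ on strategies of length $n$ with $\alpha^{2(n+2)}\Gamma(Q)<1$. If $\alpha<\bA_B$, take $Q$ on constant strategies. Choose $\theta\in(0,1)$ with $\alpha^{2(n+2)}\Gamma(Q)^{\theta}<1$. Draw a codebook of independent strategies $\pi_{j,k}\sim Q$, for $1\le j\le2M$ and $k\ge1$.

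Index $i$ is sent in rounds of $n+2$ slots. In the first $n$ slots of round $k$, the sensor applies $\pi_{i,k}$ to the harvests of these slots, which produces a word $c_k$. It makes the attempts that the greedy rule would make from an empty battery. These are feasible because~\eqref{battery} is monotone in the level. Both sides then rank the indices $j$ in decreasing order of
\begin{align*}
\cW_j:=\prod_{r=1}^kW(c_r\mid\pi_{j,r}),
\end{align*}
with ties broken in a fixed way. The last two commands, sent without attempts, say whether $i$ is first, second, or neither. The protocol stops after this round if $i$ is first or second, or if a packet has been delivered.

Let $K$ be the number of rounds. Given the codebook, the probability that $k$ rounds take place, produce $c_1,\ldots,c_k$, and deliver nothing is at most $\cW_i$. If $K>k$, then in addition two other indices $j$ satisfy $\cW_j\ge\cW_i$. For fixed words the $\cW_j$ are i.i.d.\ over the codebook. Given $\cW_i>0$, Markov's inequality bounds the probability of $\cW_j\ge\cW_i$ by $\cW_i^{-1/3}\bE\cW_j^{1/3}$. There are at most $2M^2$ pairs of other indices. Averaging over the codebook, we get for $k\ge1$,
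\begin{align*}
\bP(K>k)\le2M^2\!\!\sum_{c_1,\ldots,c_k}\!\!\big(\bE\cW_i^{1/3}\big)^3=2M^2\Gamma(Q)^k.
\end{align*}
Since $\min\{1,y\}\le y^{\theta}$, the averaged value of $\bE\alpha^{2S}$ is at most
\begin{align*}
\sum_{k\ge0}\alpha^{2(n+2)(k+1)}\big(2M^2\Gamma(Q)^k\big)^{\theta}=:\tfrac12CM^{2\theta}.
\end{align*}
Fix a codebook for which the mean of $\bE\alpha^{2S}$ over the $2M$ indices obeys this bound. At least $M$ indices then satisfy~\eqref{moment}. We send only these, and keep all $2M$ in the ranking.
\end{proof}

\subsection{The Critical Gains}\label{sec:crit}
\begin{theorem}\label{thm:crit}
Consider the class of all policies, of battery-blind policies, or of standard policies. Let $A$ be $A_B$, $\bA_B$, or $R_B$, respectively, and let
\begin{align*}
a\ust:=\min\{q^{-1/2},A\}.
\end{align*}
\begin{itemize}
\item[a)] Every policy in the class satisfies
\begin{align*}
\liminf_{n\to\infty}\big(\bE x(n)^2\big)^{1/2n}\ge|a|/a\ust.
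\end{align*}
\item[b)] If $\gamma\ge1$ and $\gamma>|a|/a\ust$, then some policy in the class satisfies $\sup_t\gamma^{-2t}\bE x(t)^2<\infty$.
\end{itemize}
Thus $a\ust$ is the critical gain of the class. The cost~\eqref{cost} is finite for some policy in the class if $\sqrt\beta|a|<a\ust$, and is infinite for all of them if $\sqrt\beta|a|>a\ust$.
\end{theorem}
\begin{proof}
a) We may assume $a\ne0$. With probability $q^n$ the downlink is bad in the first $n$ slots, and no control is applied. Hence $\bE x(n)^2\ge q^na^{2n}$.

Next, condition on the noise and the downlink states, which we denote by $\omega$. For $x(0)=x$ and harvests $\ell$, run the policy for $n$ slots with every uplink attempt declared lost. The resulting commands define a strategy $\pi_x$. If the policy is battery-blind, induction on $t$ shows that $\pi_x$ is constant. The true run agrees with this run if the uplink is bad in all its attempt slots. By Lemma~\ref{lem:greedy}, this has probability at least $p^{B+N(c,\ell,0)}$, where $c=\pi_x(\ell)$.

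A standard policy applies no control in this run. Also $N(c,\ell,0)\le N(0^n,\ell,0)$ by Lemma~\ref{lem:greedy}a). Hence $\bE x(n)^2\ge p^Bh(0^n)a^{2n}$, which settles this class.

For the other two classes, the controls in this run are functions of $c$ and $\omega$. So $x(n)=a^n(x-\xi_c)$, where $\xi_c$ depends only on $c$ and $\omega$. The density of $x(0)$ exceeds $1/5$ on $[0,1]$, and therefore
\begin{align}
\bE[x(n)^2\mid\omega]&\ge\tfrac15p^Ba^{2n}D,\label{lower}\\
D&:=\sum_c\int_0^1W(c\mid\pi_x)(x-\xi_c)^2\,dx.\notag
\end{align}
We bound $D$ by a continuous form of the argument in~\cite{arikan}. Let $\epsilon>0$ and $d_c(x):=|x-\xi_c|+\epsilon$. Then $\int_0^1dx/d_c(x)\le2\ln(1+1/\epsilon)$, so H\"older's inequality gives
\begin{align*}
&\Big(\int_0^1W(c\mid\pi_x)^{1/3}dx\Big)^3\\
&\qquad\le4\ln^2(1+1/\epsilon)\int_0^1W(c\mid\pi_x)d_c(x)^2\,dx.
\end{align*}
The sum of the left side over $c$ is $\Gamma(Q)$, where $Q$ is the law of $\pi_x$ for $x$ uniform on $[0,1]$. By~\eqref{sandwich} and $\sum_cW(c\mid\pi_x)\le1$,
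\begin{align*}
A^{-2n}\le8\ln^2(1+1/\epsilon)\,(D+\epsilon^2).
\end{align*}
Taking $\epsilon=(2A)^{-n}$ gives $D\ge A^{-2n}/(Cn^2)$ for large $n$, uniformly in $\omega$. With~\eqref{lower}, this proves a).

b) The process $\gamma^{-t}x(t)$ obeys~\eqref{plant} with gain $a/\gamma$ and independent centered Gaussian noise of variance at most $\sigma^2$. This rescaling preserves each class. So it suffices to stabilize a plant with such noise when $|a|<a\ust$. Fix $\ba$ and $\alpha$ with
\begin{align*}
\max\{1,|a|\}<\ba<\alpha<a\ust.
\end{align*}

Case i): Standard policies. We combine the alternating rule of~\cite{huang} with the greedy rule of~\cite{watkins}. The sensor attempts the uplink greedily until a delivery, then commands the downlink until a delivery, and repeats. This schedule is independent of the plant. Let $\rho:=(a\ust)^{-2}<1$. By~\eqref{sandwich}, given any past, the current phase is unfinished after $j$ more slots with probability at most $p^{-B}\rho^j$. Any three consecutive deliveries include an uplink delivery followed by a downlink delivery.

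Let $\tau$ be the least $j$ such that the slots $t-j,\ldots,t-1$ contain such a pair, and let $\tau=t+1$ if there is none. Summing over the three phase durations gives $\bP(\tau>j)\le C(j+1)^2\rho^j$. If $\tau\le t$, then $x(t)=\sum_{s=t-\tau}^{t-1}a^{t-1-s}w(s)$. Otherwise no control has been applied. In both cases $\bE[x(t)^2\mid\tau]\le C\ba^{2\tau}$. Since $\ba^2\rho<1$, the policy is stabilizing.

Case ii): All policies, or battery-blind policies. We combine Lemma~\ref{lem:code} with a zooming quantizer~\cite{brockett,nair}. The integer $M$ is chosen below. Time is divided into cycles that start at $0=t_0<t_1<\cdots$. In cycle $k$ both sides know a scale $\Delta_k\ge M$, with $\Delta_0=M$. The cycle has three steps, and in the first two the controller transmits only zeros.

\emph{Step 1}: Let $J_k$ be the least integer $j\ge0$ with $|x(t_k)|\le2^j\Delta_k$. The sensor sends the commands $1^{J_k}0$, without attempts.

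\emph{Step 2}: The interval $[-2^{J_k}\Delta_k,2^{J_k}\Delta_k]$ is divided into $M$ equal cells. The sensor runs the protocol of Lemma~\ref{lem:code} on the index of the cell containing $x(t_k)$. This takes $S_k$ slots. If a packet is delivered, let $s$ be the slot of the last one and let $\xi=x(s)$. Otherwise let $s=t_k$ and let $\xi$ be the midpoint of the cell.

\emph{Step 3}: The sensor commands the downlink until a delivery, which takes $D_k$ slots. In slot $t$ the controller transmits $-a^{t+1-s}\xi$.

The cycle lasts $T_k:=J_k+1+S_k+D_k$ slots, and we set
\begin{align*}
\Delta_{k+1}:=\max\{M,\ \ba^{T_k}2^{J_k}\Delta_k/M\}.
\end{align*}
If $\alpha<\bA_B$, this policy is battery-blind by the last claim of Lemma~\ref{lem:code}.

Let $\nu_k(j):=1+\sum_{i=0}^{j-1}\ba^{-1-i}|w(t_k+i)|$. The quantization error is at most $2^{J_k}\Delta_k/M$, and this bound is at least $1$. Hence
\begin{align}
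|x(t_k+j)|&\le\ba^j2^{J_k}\Delta_k\nu_k(j),\quad 0\le j<T_k,\label{incycle}\\
|x(t_{k+1})|&\le\Delta_{k+1}\nu_k(T_k).\notag
\end{align}
In particular, $2^{J_{k+1}}\le2\nu_k(T_k)$. Let $\cF_k$ be the history before slot $t_k$, together with $x(t_k)$. Given $\cF_k$, the duration $T_k$ depends only on harvests and channel states, so it is independent of the noise from $t_k$ onward. By Minkowski's inequality, each moment of $\nu_k(j)$ is bounded uniformly in $j$. So there is $C_1$, not depending on $M$, with
\begin{align*}
\bE(2\alpha)^{2J_0}\le C_1,\quad\bE\big[(2\alpha)^{2J_{k+1}}\mid\cF_k,T_k\big]\le C_1.
\end{align*}
Let $Y_k:=(2\alpha)^{J_k}\Delta_k$ and $r:=\ba^2/\alpha^2<1$. Apply Markov's inequality to $\alpha^{2T_k}$, and use~\eqref{moment} and $q\alpha^2<1$. This gives
\begin{align}
\ba^{2j}4^{J_k}\Delta_k^2\,\bP(T_k\ge j\mid\cF_k)\le C_2M^{2\theta}r^jY_k^2,\label{tail}
\end{align}
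where $C_2$ does not depend on $M$.

Define $U(t):=\sum_k\bE[Y_k^2\ind(t_k=t)]$. Then $U(0)\le C_1M^2$, and for $t\ge1$,
\begin{align*}
U(t)&\le C_1\sum_k\bE\big[\Delta_{k+1}^2\ind(t_{k+1}=t)\big]\\
&\le C_1M^2+C_1C_2M^{2\theta-2}\sum_{j=1}^tr^jU(t-j).
\end{align*}
The second inequality uses $\sum_k\bP(t_{k+1}=t)\le1$ for the first term in $\Delta_{k+1}$, and~\eqref{tail} on the event $\{t_k=t-j,T_k=j\}$ for the second. Since $\theta<1$, we can choose $M$ with $C_1C_2M^{2\theta-2}r/(1-r)\le1/2$. Induction then gives $U(t)\le2C_1M^2$ for all $t$. Finally, split $\bE x(t)^2$ according to the start of the cycle that contains $t$. By~\eqref{incycle} and~\eqref{tail},
\begin{align*}
\bE x(t)^2\le C_3M^{2\theta}\sum_{j=0}^tr^jU(t-j),
\end{align*}
which is bounded in $t$. This proves b).

The remaining claims follow from a), and from b) with $\gamma=1$ or with $\max\{1,|a|/a\ust\}<\gamma<\beta^{-1/2}$.
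\end{proof}

\section{Structural Results}
We first compare $A_B$ with $R_B$, which measures the value of decoding the command. We then compare $A_B$ with $\bA_B$, which measures the value of consulting the battery. Let $m:=\bE p^{\ell(0)}$.

\begin{theorem}\label{thm:value}
a) For every $B\ge1$,
\begin{align*}
1+R_B\le\bA_B\le A_B\le\min\{2R_B,\ 1+p^{-1/2}\}.
\end{align*}
b) Define
\begin{align*}
R_\infty&:=\min\{p^{-1/2},\ m^{-1/2}\},\\
A_\infty&:=\min\{1+p^{-1/2},\ 2m^{-1/2}\}.
\end{align*}
Then $R_B\le R_\infty$ and $A_B\le A_\infty$. If $B\to\infty$ with $p$ and the harvest distribution fixed, then $R_B\to R_\infty$ and $A_\infty-A_B=O(B^{-1}\ln B)$.
\end{theorem}
\begin{proof}
a) Discard the harvests in the slots where $c$ has a one. By Lemma~\ref{lem:greedy}a), this cannot increase the number of attempts. These slots then leave the battery unchanged, so by~\eqref{sandwich},
\begin{align*}
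h(c)\le h(0^{z(c)})\le p^{-B}R_B^{-2z(c)}.
\end{align*}
Hence $Z_n\ge p^{B/2}(1+R_B)^n$, which gives the lower bound.

For the upper bounds, we have $N(c,\ell,0)\le N(0^n,\ell,0)$ and $N(c,\ell,0)\le z(c)$. So both $f(c)=h(0^n)$ and $f(c)=p^{z(c)}$ satisfy $\sum_cW(c\mid\pi)/f(c)\ge1$ for every $\pi$. The cube root is subadditive, so Lemma~\ref{lem:holder}b) applies. It gives $\Gamma_n^{-1/2}\le2^nh(0^n)^{-1/2}$ and $\Gamma_n^{-1/2}\le(1+p^{-1/2})^n$.

b) The number of attempts from an empty battery is at most $\min\{n,\sum_t\ell(t)\}$. Hence $h(0^n)\ge\max\{p,m\}^n$ and $R_B\le R_\infty$. Part a) then gives $A_B\le A_\infty$.

For the lower bounds we save energy before spending it, in the spirit of~\cite{ozel}. Let $k:=\lfloor B/2L\rfloor$, and consider $I$ blocks of $k$ slots. Let $\Lambda_i$ be the total harvest in block $i$, with $\Lambda_0:=0$. Any schedule with at most $\Lambda_{i-1}$ attempts in each block $i$ is feasible. Indeed, a sensor that retains only $\Lambda_i$ units at the end of block $i$ never holds more than $2kL\le B$ units. By Lemma~\ref{lem:greedy}a),
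\begin{align*}
h(0^{Ik})\le\big(\bE p^{\min\{k,\Lambda_1\}}\big)^{I-1}\le(p^k+m^k)^{I-1}.
\end{align*}
Hence $R_B\ge2^{-1/2k}R_\infty$, and $R_B\to R_\infty$.

Now let $k':=k-\lceil\log_2(kL+1)\rceil$, which is positive for large $B$. For $0\le s\le kL$, define
\begin{align*}
\zeta(s):=\sum_{c\in\{0,1\}^{k'}}p^{-\min\{z(c),s\}/2}.
\end{align*}
Let $Q_s(c)$ be the summand divided by $\zeta(s)$. Draw independent words $e_{i,s}\sim Q_s$. They define a strategy that, in block $i$, sends $\Lambda_{i-1}$ in binary and then sends $e_{i,\Lambda_{i-1}}$. Its possible outputs have the form $(s_0,c_1,\ldots,s_{I-1},c_I)$ with $s_0=0$. By Lemma~\ref{lem:greedy}a), the value of $W$ at this output is at most
\begin{align*}
\prod_{i=1}^{I}\bP(\Lambda_{i-1}=s_{i-1})\,p^{\min\{z(c_i),s_{i-1}\}}\ind(e_{i,s_{i-1}}=c_i).
\end{align*}
We substitute this into~\eqref{Gamma}, and use the identity $\sum_cQ_s(c)^3p^{\min\{z(c),s\}}=\zeta(s)^{-2}$. This gives
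\begin{align}
\Gamma_{Ik}\le\big(\bE\,\zeta(\Lambda_1)^{-2}\big)^{I-1}.\label{block}
\end{align}

We claim that for each $s$ there is $y\in[p,1]$ with
\begin{align}
\zeta(s)\ge y^{-s/2}\big(1+\sqrt{y/p}\big)^{k'}/(k+1).\label{mode}
\end{align}
Consider the terms $\binom{k'}{j}(y/p)^{j/2}$, $0\le j\le k'$. The ratio of consecutive terms is $\frac{k'-j}{j+1}\sqrt{y/p}$. So as $y$ increases from $p$ to $1$, the index of a largest term passes through all integers from some $j_-$ to some $j_+$. If $s\le j_-$, take $(y,j)=(p,j_-)$. If $s\ge j_+$, take $(y,j)=(1,j_+)$. Otherwise take $j=s$, and a $y$ for which this term is largest. In each case
\begin{align*}
p^{-\min\{j,s\}/2}=y^{-s/2}(y/p)^{j/2}.
\end{align*}
The words with exactly $j$ zeros therefore give~\eqref{mode}.

The function $g(y):=\bE y^{\ell(0)}$ is convex, while $(1+\sqrt{y/p})^2$ is concave. By the definition of $A_\infty$, the inequality
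\begin{align*}
g(y)\le A_\infty^{-2}\big(1+\sqrt{y/p}\big)^2
\end{align*}
holds at $y=p$ and at $y=1$. Hence it holds on $[p,1]$. Also $\bP(\Lambda_1=s)y^s\le g(y)^k\le g(y)^{k'}$. Combining these facts with~\eqref{mode}, and summing over $s$, we get
\begin{align*}
\bE\,\zeta(\Lambda_1)^{-2}\le(kL+1)(k+1)^2A_\infty^{-2k'}.
\end{align*}
Letting $I\to\infty$ in~\eqref{block} gives $\ln A_B\ge\ln A_\infty-O(k^{-1}\ln k)$, as required.
\end{proof}

The strategy in this proof consults the harvests. The next theorem determines when this is unnecessary for every harvest distribution.

\begin{theorem}\label{thm:49}
Let $B\ge1$ and $p\in(0,1)$.
\begin{itemize}
\item[a)] If $p^B\ge1/49$, then for every harvest distribution and every $n$ we have $\Gamma_n=\bar\Gamma_n$. Hence $A_B=\bA_B$.
\item[b)] Suppose $p^B<1/49$. Let $\ell(t)=B$ with probability $\lambda$, and $\ell(t)=0$ otherwise. Then $A_B>\bA_B$ for all sufficiently small $\lambda>0$.
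\end{itemize}
\end{theorem}
\begin{proof}
a) By~\eqref{Z} and Lemma~\ref{lem:holder}b), it suffices to show that every strategy $\pi$ of length $n$ satisfies
\begin{align}
\sum_c\big(W(c\mid\pi)/h(c)\big)^{1/3}\ge1.\label{key}
\end{align}
For $c\in\{0,1\}^n$, define the probability measure
\begin{align*}
\bP_c(\ell):=\bP(\ell)p^{N(c,\ell,0)}/h(c).
\end{align*}
It has the same null sets as $\bP$. For a word $s$, let $\cE_s$ be the event that $\pi(\ell)$ begins with $s$. Write $c\succeq s$ if $c$ begins with $s$. When $\bP(\cE_s)>0$, define
\begin{align*}
F(s):=\sum_{c\succeq s}\bP_c(\cE_c\mid\cE_s)^{1/3}.
\end{align*}
The left side of~\eqref{key} is the value of $F$ at the empty word. We show that $F(s)\ge1$ by backward induction on the length $t$ of $s$. For $t=n$ we have $F(s)=1$.

Let $t<n$. If one of $\cE_{s0},\cE_{s1}$ is null, then $F(s)$ equals the value of $F$ at the other extension. Otherwise define $y_0,y_1\in(0,1)$ by
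\begin{align*}
y_i^3:=\min_{c\succeq si}\bP_c(\cE_{si}\mid\cE_s),
\end{align*}
and let $c_i=sc_i'$ attain this minimum. For $c\succeq si$, we have $\bP_c(\cE_c\mid\cE_s)\ge y_i^3\,\bP_c(\cE_c\mid\cE_{si})$. So the induction hypothesis gives
\begin{align*}
F(s)\ge y_0F(s0)+y_1F(s1)\ge y_0+y_1.
\end{align*}

By causality, $\cE_{s0}$ and $\cE_{s1}$ are determined by the first $t$ harvests. Under $\bP_{c_i}$, the law of these harvests is proportional to $\bP(\ell)p^{N(s,\ell,0)}h_{b}(c_i')$, where $b$ is the level that the greedy rule reaches after $s$. Their likelihood ratio under the two measures is thus proportional to $h_b(c_0')/h_b(c_1')$. For $b\le b'$, Lemma~\ref{lem:greedy}b) gives $h_b(c_i')/h_{b'}(c_i')\in[1,p^{-B}]$ for both $i$. So any two values of the likelihood ratio differ by a factor of at most $p^{-B}$. It follows that
\begin{align*}
\frac{1-y_0^3}{y_0^3}\cdot\frac{1-y_1^3}{y_1^3}
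=\frac{\bP_{c_0}(\cE_{s1})\,\bP_{c_1}(\cE_{s0})}{\bP_{c_1}(\cE_{s1})\,\bP_{c_0}(\cE_{s0})}\le p^{-B}\le49.
\end{align*}
The left side is strictly decreasing in each $y_i$. On the line $y_0+y_1=1$ we have $y_0^3+y_1^3=1-3y_0y_1$, so there the left side equals
\begin{align*}
1+\frac{3}{(y_0y_1)^2}\ge1+3\cdot16=49.
\end{align*}
Hence $y_0+y_1\ge1$, which completes the induction.

b) We first find a window of slots in which consulting the harvests gains a fixed factor. We then show that such windows occur with positive frequency.

\emph{Step 1 (one window)}: Let $\kappa:=p^B$, $K:=\lceil\lambda^{-2}\rceil$, and $d:=\lceil\lambda^{-1}\ln8\rceil$. Consider two words of length $k:=2K+2B+d$,
\begin{align*}
e_1:=1^K0^B1^d0^B1^K,\qquad e_2:=1^K0^B1^d1^B1^K.
\end{align*}
Let $\pi_1\equiv e_1$ and $\pi_2\equiv e_2$. Let $\pi_3$ send $e_1$ if there is a harvest in the middle $d$ slots, and $e_2$ otherwise. The words agree until the end of these slots, so $\pi_3$ is a strategy. For an initial level $b$, let $b_{\rm end}$ be the final level under the greedy rule for $e_i$, and put
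\begin{align*}
T_{ir}(b,b'):=\bE\big[p^{N(e_i,\ell,b)}\ind(\pi_r(\ell)=e_i,\ b_{\rm end}=b')\big].
\end{align*}

Each harvest fills the battery. As $\lambda\to0$, with probability tending to one, both stretches of length $K$ contain a harvest and neither stretch of length $B$ does. On this event, the first $0^B$ makes $B$ attempts and empties the battery, and $b_{\rm end}=B$. The second $0^B$ in $e_1$ makes $B$ attempts if the middle slots contain a harvest, and none otherwise. The probability of such a harvest tends to $7/8$. Hence $T_{ir}(b,b')\to V_{ir}\ind(b'=B)$, where
\begin{align*}
V:=\kappa\begin{pmatrix}(1+7\kappa)/8&0&7\kappa/8\\0&1&1/8\end{pmatrix}.
\end{align*}
Also, $T_{12}$ and $T_{21}$ vanish for every $\lambda$.

For a distribution $\mu$ on $\{1,2,3\}$, let
\begin{align*}
\Psi(\mu):=\sum_i\Big(\sum_r\mu_rV_{ir}^{1/3}\Big)^3,\quad\psi:=V_{11}^{-1/2}+V_{22}^{-1/2}.
\end{align*}
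At $\mu=(V_{11}^{-1/2},V_{22}^{-1/2},0)/\psi$ we have $\Psi=\psi^{-2}$. The derivative of $\Psi$ along the segment from this point to $(0,0,1)$ is
\begin{align*}
\frac{3}{\psi^{2}}\Big(\sum_i\Big(\frac{V_{i3}}{V_{ii}}\Big)^{\frac13}-1\Big)=\frac{3}{\psi^{2}}\Big(\Big(\frac{7\kappa}{1+7\kappa}\Big)^{\frac13}-\frac12\Big).
\end{align*}
This is negative because $\kappa<1/49$. So we can fix $\mu\ust$ and $\epsilon\in(0,1)$ such that
\begin{align*}
\eta:=\Big(\frac{1-\epsilon}{(1+\epsilon)\Psi(\mu\ust)\psi^2}\Big)^{1/2}>1.
\end{align*}
For all small $\lambda$, the convergence above gives
\begin{align}
\Big|\sum_{b'}T_{ir}(b,b')f(b')-V_{ir}f(B)\Big|\le\epsilon V_{ir}f(B)\label{decouple}
\end{align}
for all $i,r,b$, and all functions $f$ with $0\le f\le p^{-B}f(B)$. Fix such a $\lambda$.

\emph{Step 2 (several windows)}: Divide $n=Ik$ slots into $I$ windows. Call a window of a word $c$ \emph{marked} if it equals $e_1$ or $e_2$, and let $s(c)$ be the number of marked windows. Call two words equivalent if their marked windows are in the same positions and they agree elsewhere.

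Fix an equivalence class $\cC$ with $s$ marked windows. Its words are indexed by $\mathbf i\in\{1,2\}^s$. For $\mathbf r\in\{1,2,3\}^s$, let $\pi_{\mathbf r}$ use $\pi_{r_j}$ in the $j$-th marked window, and the common letters elsewhere. Let $o_0,\ldots,o_s$ be the possibly empty stretches around the marked windows, and let $H:=h_0(o_0)\prod_{j=1}^sh_B(o_j)$. We claim that
\begin{align}
W(c_{\mathbf i}\mid\pi_{\mathbf r})\in\big[(1-\epsilon)^s,(1+\epsilon)^s\big]\cdot H\prod_{j=1}^sV_{i_jr_j}.\label{product}
\end{align}
To see this, consider the slots from the start of $o_j$ onward, entered at level $b$. Let $f_j(b)$ be the probability that in these slots $\pi_{\mathbf r}$ produces the letters of $c_{\mathbf i}$ and the greedy rule delivers nothing. The letters depend on the harvests but not on $b$. So Lemma~\ref{lem:greedy}b) gives $f_j\le p^{-B}f_j(B)$. By~\eqref{decouple},
\begin{align*}
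f_{j-1}(b)\in[1-\epsilon,1+\epsilon]\cdot h_b(o_{j-1})V_{i_jr_j}f_j(B).
\end{align*}
Since $f_s(B)=h_B(o_s)$ and $W(c_{\mathbf i}\mid\pi_{\mathbf r})=f_0(0)$, iterating this proves~\eqref{product}.

Taking $\mathbf r=\mathbf i$ in~\eqref{product} gives
\begin{align*}
\sum_{c\in\cC}h(c)^{-1/2}\le H^{-1/2}(1-\epsilon)^{-s/2}\psi^s.
\end{align*}
Let $Q_{\cC}$ be the law of $\pi_{\mathbf r}$ when the $r_j$ are i.i.d.\ with law $\mu\ust$. By~\eqref{product}, $\Gamma(Q_{\cC})\le H(1+\epsilon)^s\Psi(\mu\ust)^s$. Therefore
\begin{align*}
\Gamma(Q_{\cC})^{-1/2}\ge\eta^s\sum_{c\in\cC}h(c)^{-1/2}.
\end{align*}
Strategies of different classes have disjoint sets of outputs. So a mixture of the $Q_{\cC}$ with weights $\mu_{\cC}$ has $\Gamma=\sum_{\cC}\mu_{\cC}^3\Gamma(Q_{\cC})$. Lemma~\ref{lem:holder}a) now gives
\begin{align}
\Gamma_n^{-1/2}\ge\sum_c\eta^{s(c)}h(c)^{-1/2}.\label{gain}
\end{align}

\emph{Step 3 (frequency)}: Draw $c$ with probability $h(c)^{-1/2}/Z_n$. Overwriting a given window by $e_1$ is a $2^k$-to-one map. It changes $h$ by a factor of at most $p^{-(k+2B)}$, by~\eqref{hmult} and because $p^k\le h\le1$ on words of length $k$. Hence each window is marked with probability at least $\delta:=2^{-k}p^{(k+2B)/2}$. By~\eqref{gain} and Jensen's inequality, $\Gamma_n^{-1/2}\ge\eta^{\delta I}Z_n$. Letting $I\to\infty$ gives $A_B\ge\eta^{\delta/k}\bA_B>\bA_B$.
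\end{proof}

For a unit battery, the sum~\eqref{Z} can be evaluated through the gaps between zeros, much as in~\cite{tutuncuoglu}.

\begin{corollary}\label{cor:unit}
Let $B=1$. Then $R_1=(p+(1-p)p_0)^{-1/2}$, and $\bA_1$ is the unique $A>1$ with
\begin{align}
\sum_{k=1}^{\infty}\frac{A^{-k}}{\sqrt{p+(1-p)p_0^k}}=1.\label{unit}
\end{align}
If $p\ge1/49$, then $A_1$ also equals this root.
\end{corollary}
\begin{proof}
After a slot $t$ with $c(t)=0$, the greedy level is $\min\{\ell(t),1\}$. If the next zero is $k$ slots later, it carries an attempt unless $\ell(t)=\cdots=\ell(t+k-1)=0$. So for a word that begins with a zero, $h$ is the product of $p+(1-p)p_0^k$ over the gaps $k$ between consecutive zeros. This gives $R_1$.

Let $\varphi(y)$ be the left side of~\eqref{unit} at $A=1/y$. It increases continuously from $0$ to $\infty$ on $(0,1)$. Accounting for the trailing ones, we have
\begin{align*}
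\sum_{n\ge0}y^n\sum_{c\in\{0,1\}^n}h(0c)^{-1/2}=\frac1{1-y}\sum_{j\ge0}\varphi(y)^j.
\end{align*}
By~\eqref{hmult}, the left side has radius of convergence $1/\bA_1$. The right side is finite exactly when $\varphi(y)<1$. The last claim follows from Theorem~\ref{thm:49}a).
\end{proof}

For example, let $B=1$, $p=q=0.1$, and $p_0=1/2$. The critical gain is about $1.35$ for standard policies, and about $2.59$ for all policies. We end with the case of equal drop probabilities, which is the one considered in~\cite{dutta}.

\begin{corollary}\label{cor:equal}
Let $q=p$.
\begin{itemize}
\item[a)] If $p_0=0$, all three classes have critical gain $p^{-1/2}$. If $p_0>0$, the critical gain of standard policies is strictly smaller than those of the other two classes.
\item[b)] If $p\ge1/4$, then battery-blind policies and all policies have critical gain $p^{-1/2}$, for every $B$ and every harvest distribution.
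\item[c)] These two classes have the same critical gain for every harvest distribution if and only if $p\ge\min\{1/4,49^{-1/B}\}$. This bound is $1/49$ for $B=1$, $1/7$ for $B=2$, and $1/4$ for $B\ge3$.
\end{itemize}
\end{corollary}
\begin{proof}
a) If $p_0=0$, then $h(0^n)=p^{n-1}$, so $R_B=p^{-1/2}$. If $p_0>0$, then from any level, with probability at least $p_0^B$, one of the next $B+1$ slots finds the battery empty. So $\min_bh_b(0^{B+1})>p^{B+1}$. Since $h(0^{j(B+1)})$ is at least the $j$-th power of this minimum, $R_B<p^{-1/2}$. Both claims now follow from Theorems~\ref{thm:crit} and~\ref{thm:value}a).

b) By Theorem~\ref{thm:value}a), $\bA_B>2\ge p^{-1/2}$.

c) Sufficiency follows from b) and Theorem~\ref{thm:49}a). Suppose that $p<1/4$ and $p^B<1/49$, and take the harvests of Theorem~\ref{thm:49}b). Then $m\to1$ as $\lambda\to0$. So for small $\lambda$, we have $\bA_B<A_B\le2m^{-1/2}<p^{-1/2}$.
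\end{proof}

\section{Conclusion}
We determined the critical gain of a scalar half-duplex WNCS with an energy harvesting sensor, when the controller may decode the free scheduling command. Decoding leaves the downlink limit $q^{-1/2}$ unchanged. It raises the uplink limit $R_B$ to a value between $1+R_B$ and $2R_B$, for which we gave closed forms in several cases. Commands that ignore the battery attain this value for all bounded i.i.d.\ harvests exactly when $p^B\ge1/49$. These results also show that a free command is a strong modeling assumption: when $q=p\ge1/4$, it removes the effect of the energy supply on the critical gain altogether.

Some questions remain open. We have not decided stabilizability at $|a|=a\ust$. For a general finite battery, we give $A_B$ through the bounds~\eqref{sandwich} rather than in closed form. Finally, our policies are built to keep the cost finite, and we do not claim that they minimize it.

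\appendix
\section{Preliminary Lemmas}
Given $c,\ell,b$, call a set of slots with $c(t)=0$ \emph{feasible} if an attempt can be made in each of them under~\eqref{battery}. By monotonicity of~\eqref{battery}, a feasible set stays feasible when $b$ or the harvests are increased. Part a) below is the usual dominance of greedy transmission, as used in~\cite{watkins}.

\begin{lemma}\label{lem:greedy}
a) Every feasible set has at most $N(c,\ell,b)$ elements.

b) If $b\le b'$, then $0\le N(c,\ell,b')-N(c,\ell,b)\le b'-b$.
\end{lemma}
\begin{proof}
a) Let $n(t)$ be the number of greedy attempts before slot $t$, and let $b(t)$ be the greedy level. Let $\tilde n(t),\tilde b(t)$ be these quantities for the feasible set. We show by induction that
\begin{align*}
n(t)\ge\tilde n(t),\qquad n(t)+b(t)\ge\tilde n(t)+\tilde b(t).
\end{align*}
The first inequality could fail at $t+1$ only if the feasible set attempts in slot $t$ and the greedy rule does not. In that case $b(t)=0$ and $\tilde b(t)\ge1$, so $n(t)\ge\tilde n(t)+1$, and it does not fail. The second inequality then follows from the identity
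\begin{align*}
&n(t+1)+b(t+1)\\
&\qquad=\min\{n(t)+b(t)+\ell(t),\ n(t+1)+B\},
\end{align*}
which holds for both schedules.

b) It suffices to take $b'=b+1$. The two levels differ by one until they merge. The two greedy runs act differently only in a slot with $c(t)=0$ where the levels are $0$ and $1$. The higher run then makes one extra attempt, and the levels merge.
\end{proof}

\begin{lemma}\label{lem:holder}
a) For finitely many $f_i>0$, the minimum of $\sum_i\mu_i^3f_i$ over probability vectors $\mu$ is $(\sum_if_i^{-1/2})^{-2}$.

b) Let $f:\{0,1\}^n\to(0,\infty)$. If $\sum_c(W(c\mid\pi)/f(c))^{1/3}\ge1$ for every strategy $\pi$ of length $n$, then $\Gamma_n^{-1/2}\le\sum_cf(c)^{-1/2}$.
\end{lemma}
\begin{proof}
For nonnegative $\mu_i$, H\"older's inequality gives
\begin{align*}
\sum_i\mu_i\le\Big(\sum_i\mu_i^3f_i\Big)^{1/3}\Big(\sum_if_i^{-1/2}\Big)^{2/3},
\end{align*}
with equality when $\mu_i$ is proportional to $f_i^{-1/2}$. This proves a). For b), take $\mu_c=\sum_\pi Q(\pi)(W(c\mid\pi)/f(c))^{1/3}$. Then $\sum_c\mu_c\ge1$ and $\sum_c\mu_c^3f(c)=\Gamma(Q)$.
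\end{proof}

\end{document}
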